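# Low Rank at One Equilibrium: The Minimax Cost of Certifying Nash Pairs in Discounted Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a policy pair is an equilibrium depends only on unilateral deviations. Guarantees for low-rank Markov games nevertheless constrain the transitions of every joint action. We remove this requirement. Let $d_\star$ be the larger rank of the two best-response MDPs at one Markov perfect equilibrium of the true game. It never exceeds the rank $d$ of the transition kernel, and it can equal one when $d$ equals the number of states. Write $K$ for the sum of the action counts and $H=(1-\gamma)^{-1}$. With a finite realizable class $\mathcal M$, known rewards in $[0,1-\gamma]$, and resets, $\widetilde O((K^2H^3+d_\star KH^4)\log|\mathcal M|/\epsilon^2)$ transitions suffice to find and certify a stationary $\epsilon$-Nash pair. Lower bounds match both terms up to logarithms. The learner is told neither rank, and it also never uses more than $\widetilde O(dKH^2\log|\mathcal M|/\epsilon^2)$ transitions. Its main step is to average the equilibrium policies of the models in a posterior. If low rank is required of only one response MDP, or only on the states that unilateral deviations reach, exponentially many transitions can be necessary.

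## 1 Introduction

Checking an equilibrium of a Markov game means solving two MDPs, one for each deviating player. These MDPs can be far simpler than the game. A learner does not know the equilibrium in advance, however, so it does not know which two MDPs matter.

Anonymous (2026) studies the certification of Nash gaps when the whole kernel has rank $d$. Let the players have $A$ and $B$ actions, and put $J=AB$, $K=A+B$, and $H=(1-\gamma)^{-1}$. Theorem 9 and Corollary 10 of that paper certify gap $\epsilon$ with $\widetilde O(d^2J(J+d^2)H^5\log(|\mathcal M|/\delta)/\epsilon^2)$ transitions. We ask whether $d$ can be replaced by the rank $d_\star$ of the two MDPs at the unknown equilibrium, and what the optimal cost then is.

Under the same interaction protocol, and with no rank assumption on the class, we obtain

$$
\widetilde O\bigg(\min\Big\{\underbrace{K^2H^3+d_\star KH^4}_{\text{equilibrium rank}},\ \underbrace{dKH^2}_{\text{kernel rank}}\Big\}\,\frac{\log(|\mathcal M|/\delta)}{\epsilon^2}\bigg)\tag{1}
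$$

transitions. The first entry is the main result. It does not involve $d$, and it improves the earlier rate even when $d_\star=d$. The second entry is a by-product of the proof. It keeps the guarantee at the single-agent rate when the whole kernel has low rank.

The paper makes three contributions.

- **Equilibria by averaging.** If the models in a posterior have small equilibrium rank and are hard to tell apart, their averaged equilibrium policies are nearly optimal in every game that resembles them. That game may have any rank.
- **Adaptive certification.** One learner attains (1) without knowing either rank. Its certificates are valid under realizability alone.
- **Matching lower bounds.** The terms $K^2H^3$ and $d_\star KH^4$ are both necessary. Three natural weakenings of the rank condition make learning exponentially hard.

**Closest related work.** Uehara et al. (2022), Ni et al. (2023), and Anonymous (2026) assume that the whole kernel has low rank. Huang and Cheng (2026) determine the optimal rate for low-rank MDPs. In games, conditions at a single equilibrium are known from offline learning, where the data are assumed to cover its unilateral deviations (Cui & Du, 2022; Yan et al., 2024). Our learner must collect such data itself. We use the crossed policy pair and the likelihood-set certificate of Anonymous (2026), and we design experiments by the estimation-to-decisions principle (Foster et al., 2021; 2023). Appendix A compares the rates and credits the remaining tools.

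## 2 Problem and Learning Protocol

The game has finite state and action sets $\mathcal S,\mathcal A,\mathcal B$, kernel $P^\star$, reward $r\in[0,1-\gamma]$, discount $\gamma\in(0,1)$, and initial law $d_0$. We write $z=(a,b)$ and $x=(s,z)$. A policy in place of an action denotes averaging, as in $f(s,\pi,b)=\sum_a\pi(a\mid s)f(s,a,b)$.

For a stationary joint policy $\kappa$, let $P^\kappa$ be the induced state transition matrix, $V_P^\kappa\in[0,1]^{\mathcal S}$ its value function, and $v_P^\kappa=\langle d_0,V_P^\kappa\rangle$. The symbols $C,c$ denote positive universal constants that may change between occurrences.

**Definition 1** (Nash gap). $\mathrm{Gap}_P(\pi,\nu):=\max_{\pi'}v_P^{\pi',\nu}-\min_{\nu'}v_P^{\pi,\nu'}$.

Every kernel $P$ has a minimax value function $V_P$ and a *Markov perfect equilibrium* (Shapley, 1953). This is a stationary pair satisfying

$$
(r+\gamma PV_P)(s,a,\nu)\le V_P(s)\le(r+\gamma PV_P)(s,\pi,b)\qquad\text{for all }s,a,b.\tag{2}
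$$

**Definition 2** (Equilibrium rank). *The response kernels of $(\pi,\nu)$ are the matrices*

$$
[P(s'\mid s,\pi,b)]_{(s,b),\,s'}\qquad\text{and}\qquad[P(s'\mid s,a,\nu)]_{(s,a),\,s'}.
$$

*The equilibrium rank $d_\star(P)$ is the larger of their ranks, minimized over Markov perfect equilibria. We fix a minimizer $(\pi_P,\nu_P)$ and write $d(P)$ for the rank of $P$.*

Clearly $d_\star(P)\le d(P)$. A row with $\pi_P(a\mid s)=\nu_P(b\mid s)=0$ appears neither in (2) nor in the response kernels. All such rows can be changed arbitrarily without increasing $d_\star$. For example, take a rank-one game with pure saddle points and $A,B\ge2$, and turn these rows into self-loops. The result has $d_\star=1$ and $d=|\mathcal S|$.

**Assumption 3** (Realizability and resets). *The learner knows $r,\gamma,d_0$ and a finite set of kernels $\mathcal M$ containing $P^\star$. It chooses both actions, observes successors drawn from $P^\star$, and may reset to $d_0$.*

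We use the squared Hellinger distance $h^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2=1-\sum\sqrt{pq}$. It is jointly convex, its square root is a metric, and

$$
\mathrm{TV}(p,q)\le\sqrt{2h^2(p,q)},\qquad\|(p-2q)_+\|_1\le4h^2(p,q).\tag{3}
$$

The second bound follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

## 3 Candidates and Exploration from a Posterior

Fix a distribution $w$ on $\mathcal M$. We construct a candidate pair and an experiment. Any model in which the candidate fails will disagree with $w$ about the outcome of that experiment.

### 3.1 Small disagreement makes the averaged pair an equilibrium

Let $\widehat P$ be a reference kernel, and put $D_P(x)=h^2(P(\cdot\mid x),\widehat P(\cdot\mid x))$ and $\beta=(1+\gamma)/2$.

A *plan* runs one episode from a reset. At each state it chooses a joint action and decides whether this transition is the *probe*. The episode ends after the probe. After any other transition it ends with probability $1-\beta$. Define the polytope

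$$
\mathcal O=\Big\{\mu\ge0:\ \exists\,y\ge0,\ \sum_z(y+\mu)(s,z)=d_0(s)+\beta\sum_xy(x)\widehat P(s\mid x)\ \ \forall s\Big\}.
$$

This is the usual flow description of a discounted MDP (Puterman, 1994, §6.9). Given $(y,\mu)$, let the plan choose ordinary and probe actions in proportion to $y(s,\cdot)$ and $\mu(s,\cdot)$, and arbitrarily where both vanish. Under $\widehat P$ it then probes $x$ with probability $\mu(x)$. For $g\ge0$, dynamic programming gives

$$
\max_{\mu\in\mathcal O}\langle\mu,g\rangle=\langle d_0,W_g\rangle,\qquad W_g(s)=\max_z\max\{g(s,z),\ \beta\widehat PW_g(s,z)\}.\tag{4}
$$

We use two candidate rules, each with its own complexity:

$$
\begin{aligned}
\sigma^1&=(\bar\pi,\bar\nu):=(\mathbb E_{P\sim w}\pi_P,\ \mathbb E_{P\sim w}\nu_P),&\Gamma_1(P)&=K^2H^2+d_\star(P)KH^3,\\
\sigma^2&=(\pi_{\widehat P},\nu_{\widehat P}),&\Gamma_2(P)&=d(P)KH.
\end{aligned}
$$

The averages are taken state by state, so $\sigma^1$ is a stationary product policy.

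**Proposition 4** (Disagreement controls the gap). *Let $\widehat P$ be any kernel and $j\in\{1,2\}$. Let $w$ be supported on $\{P:\Gamma_j(P)\le G\}$, and let $\rho$ be any distribution on $\mathcal M$. If $u\in(0,1]$ and*

$$
\max_{\mu\in\mathcal O}\big\langle\mu,\ \mathbb E_{R\sim\rho}D_R+\mathbb E_{P\sim w}D_P\big\rangle\le u,
$$

*then $\mathbb E_{R\sim\rho}\mathrm{Gap}_R(\sigma^j)\le C\sqrt{Gu\log(e/u)}$.*

Appendix B contains the proof. The idea for $j=1$ is to draw $P,Q\sim w$ independently and cross their policies. Under $\kappa=(\pi_P,\nu_Q)$, (2) gives $V_P-V_Q\le V_P^\kappa-V_Q^\kappa$. This pair is a unilateral deviation in both games. We can therefore use the rank of $Q$ to control the errors of $P$, and the rank of $P$ to control the errors of $Q$. Once the value functions nearly agree, the inequalities (2) can be averaged over $w$.

### 3.2 A median reference makes disagreement observable

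For each $x$, define the radius of a distribution $p$ as the least $t$ such that

$$
w\{P:h^2(P(\cdot\mid x),p)\le t\}>1/2.
$$

The *median kernel* takes $\widehat P(\cdot\mid x)$ to be a row of least radius among $\{R(\cdot\mid x):R\in\mathcal M\}$. For a given plan, let $\mathbb P_P$ be the law of the episode under $P$, and put

$$
I(R)=\mathbb E_{P\sim w}h^2(\mathbb P_P,\mathbb P_R).
$$

**Lemma 5** (Median transfer). *Let $\widehat P$ be the median kernel. For the plan of any $\mu\in\mathcal O$ and every $R\in\mathcal M$,*

$$
\langle\mu,D_R+\mathbb E_wD_P\rangle\le C\,I(R).
$$

The proof is in Appendix B.4. Given a target $\epsilon\in(0,1)$, let $\mathcal R=\{R\in\mathcal M:\mathrm{Gap}_R(\sigma^j)>\epsilon\}$. The exploration plan solves the linear program

$$
\max_{\mu\in\mathcal O}\ \min_{R\in\mathcal R}\ \langle\mu,D_R+\mathbb E_wD_P\rangle.\tag{5}
$$

If $\mathcal R$ is empty, any plan may be used.

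**Lemma 6** (One plan tests every failure). *Let $G\ge1$, let $w$ be supported on $\{\Gamma_j\le G\}$, and use the median kernel. For a universal $c_0>0$, the plan in (5) satisfies*

$$
I(R)\ge\iota_G:=\frac{c_0\,\epsilon^2}{G\log(eG/\epsilon)}\qquad\text{for every }R\in\mathcal R.
$$

*Proof.* Put $u=c\epsilon^2/(G\log(eG/\epsilon))$, with $c$ small enough that the bound in Proposition 4 is at most $\epsilon$. Suppose that (5) has value at most $u$. By the minimax theorem, some $\rho$ supported on $\mathcal R$ satisfies the hypothesis of Proposition 4. Then $\mathbb E_\rho\mathrm{Gap}_R(\sigma^j)\le\epsilon$, contrary to the definition of $\mathcal R$. The value therefore exceeds $u$, and Lemma 5 gives the claim. □

## 4 The Learner: Average, Explore, and Certify

Let $\mathrm{lik}_P$ denote the product of the transition probabilities that $P$ assigns to a data set, and put $\lambda=3|\mathcal M|/\delta$. With $\mathcal D$ denoting all transitions observed so far, the certificate of a pair $\sigma$ is

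$$
\widehat\Delta(\sigma)=\max\Big\{\mathrm{Gap}_R(\sigma):\ R\in\mathcal M,\ \ \mathrm{lik}_R(\mathcal D)\ge\lambda^{-1}\max_{P\in\mathcal M}\mathrm{lik}_P(\mathcal D)\Big\}.\tag{6}
$$

The maximum includes models of every rank. This certificate appears in Appendix F.2 of Anonymous (2026), where its validity is proved. Our task is to make it small.

**Algorithm 1.** For $G=1,2,4,\ldots$ and, within each $G$, for $j=1,2$, run the following trial $\lceil\log_2(3/\delta)\rceil$ times.

1. Set $n=\lceil16\iota_G^{-1}\log\lambda\rceil$. Let $w_1$ be uniform on $\{P\in\mathcal M:\Gamma_j(P)\le G\}$.
2. For $t=1,\ldots,n$, use $w_t$ to form the median kernel, the rule-$j$ candidate $\sigma_t$, and the plan (5). Run the plan once to obtain an episode $\tau_t$. Set $w_{t+1}(P)\propto w_t(P)\sqrt{\mathrm{lik}_P(\tau_t)}$.
3. Draw $t$ uniformly from $\{1,\ldots,n\}$, and run the plan of round $t$ another $n$ times.
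4. Store $\sigma_t$ and $\widehat\Delta(\sigma_t)$. If $\widehat\Delta(\sigma_t)\le\epsilon$, return them.

A trial is abandoned if its initial set is empty or all its weights vanish.

## 5 Statistical Guarantees: Certification at the Equilibrium Rank

Put $\Gamma_\star=\min\{\Gamma_1(P^\star),\Gamma_2(P^\star)\}$.

**Theorem 7** (Certificate and interaction complexity). *Let Assumption 3 hold and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, every stored pair satisfies $\mathrm{Gap}_{P^\star}(\sigma)\le\widehat\Delta(\sigma)$, and Algorithm 1 returns a pair with $\widehat\Delta(\sigma)\le\epsilon$ within*

$$
N=\Big\lceil\frac{C\,\Gamma_\star}{\epsilon^2}\,\log\frac{3|\mathcal M|}{\delta}\,\log\frac{e\Gamma_\star}{\epsilon}\,\log\frac3\delta\Big\rceil
$$

*episodes and $9HN$ transitions. In particular, (1) holds with $d_\star=d_\star(P^\star)$ and $d=d(P^\star)$.*

*Proof.* **Validity.** For each $R$, the ratio $\mathrm{lik}_R/\mathrm{lik}_{P^\star}$ is a nonnegative supermartingale. By Ville's inequality, all these ratios stay at most $\lambda$ forever on an event $\mathcal E$ of probability at least $1-\delta/3$. On $\mathcal E$ the true kernel always belongs to the set in (6), so every certificate is valid.

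**Estimation.** Consider a trial with $\Gamma_j(P^\star)\le G$, and condition on its past. Let $I_t$ and $\mathcal R_t$ be the objects of round $t$, and put

$$
Y_t=\sum_Pw_1(P)\prod_{i\le t}\sqrt{\mathrm{lik}_P(\tau_i)/\mathrm{lik}_{P^\star}(\tau_i)}.
$$

Then $Y_0=1$ and $Y_t\ge1/|\mathcal M|$. The conditional mean of $Y_t/Y_{t-1}$ is $1-I_t(P^\star)$. Jensen's inequality gives

$$
\mathbb E\sum_{t\le n}I_t(P^\star)\le-\mathbb E\log Y_n\le\log|\mathcal M|.
$$

By Markov's inequality, the round drawn in step 3 has $I_t(P^\star)\le\iota_G/4$ with probability at least $3/4$.

**Verification.** For such a round and each $R\in\mathcal R_t$, Lemma 6 gives

$$
\iota_G\le I_t(R)\le2I_t(P^\star)+2h^2(\mathbb P_{P^\star},\mathbb P_R).
$$

Hence $h^2(\mathbb P_{P^\star},\mathbb P_R)\ge\iota_G/4$. Let $Z_R$ be the likelihood ratio of $R$ to $P^\star$ on the episodes of step 3. Markov's inequality for $\sqrt{Z_R}$ gives

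$$
\Pr(Z_R\ge\lambda^{-2})\le\lambda e^{-n\iota_G/4}\le\lambda^{-3}.
$$

Call the trial good if $Z_R<\lambda^{-2}$ for all $R\in\mathcal R_t$. Since $|\mathcal M|\lambda^{-3}\le1/4$, the trial is good with conditional probability at least $1/2$. On $\mathcal E$, a good trial leaves every $R\in\mathcal R_t$ with total likelihood ratio below $1/\lambda$. These models are excluded from (6), and the algorithm returns.

**Counting.** With probability at least $1-2\delta/3$, the event $\mathcal E$ holds and the algorithm returns no later than the first budget $G\ge\Gamma_\star$. This budget is at most $2\Gamma_\star$. Summing the geometrically growing trial lengths gives $N$.

Each transition ends its episode with conditional probability at least $1/(2H)$. By a Chernoff bound, $N$ episodes take more than $9HN$ transitions with probability at most $e^{-N}\le\delta/3$. □

The cumulative form of the earlier theorem also follows.

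**Corollary 8** (Cumulative certificate). *Run Algorithm 1 with parameters $(2^{-i},\delta/(i(i+1)))$ for $i=1,2,\ldots$. Let $\widehat\Delta_n$ be the last certificate returned by episode $n$, or $1$ if there is none. With probability at least $1-\delta$, all certificates are valid and, for every $n$, both $\widehat\Delta_n$ and $\frac1n\sum_{t\le n}\widehat\Delta_t$ are $\widetilde O(\sqrt{\Gamma_\star\log(|\mathcal M|/\delta)/n})$.*

*Proof.* Intersect the events of Theorem 7. If episode $n$ belongs to run $i$, then $\widehat\Delta_n\le2^{1-i}$. Either $4^i\ge n$, or $i\le\log_4n$ and Theorem 7 gives $n\le\widetilde O(4^i\Gamma_\star\log(|\mathcal M|/\delta))$. Both cases give the first bound, and summation gives the second. □

## 6 Lower Bounds: Optimal Rates and Necessary Structure

The next results apply to every learner that outputs a stationary pair, whether or not it produces a certificate. They are proved in Appendix C.

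**Theorem 9** (Minimax lower bound). *Let $A\ge B\ge2$, $A\ge5$, and $\epsilon\le c$. Put $\Lambda_0=\log(kAHL/\epsilon)$, and suppose that $\min\{k,H,L\}\ge C\max\{1,\Lambda_0^2\}$. There is a class with $\log|\mathcal M|\le L$ and $d_\star(P)\le k$ for all its members such that every learner using at most*

$$
\frac{c\,(K^2H^3+kKH^4)\,L}{\epsilon^2\Lambda_0^5}
$$

*transitions fails, on some member, to return an $\epsilon$-Nash pair with probability at least $1/2$. The same holds with the condition $d(P)\le k$ and the budget $c\,kKH^2L/\epsilon^2$.*

Thus each entry of (1) is optimal, up to logarithms, for its own rank parameter. In the hard games for $d_\star$, the maximizer must enter a secret key. The only usable hints are value differences of order $\epsilon/H$, up to logarithms, between correct and incorrect prefixes. This accounts for the extra factor $H^2$.

**Proposition 10** (Weaker conditions do not suffice). *Let $H\ge2n$ and $2^{1-n}\le\epsilon\le1/800$. There is a class of $2^n$ games with $A=3$ and $B=2$ in which every member has:*

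1. *an exact Nash pair for $d_0$ whose two response kernels have rank at most $n+3$;*
2. *a Markov perfect equilibrium with one response kernel of rank at most $n+3$;*
3. *a Markov perfect equilibrium whose unilateral deviations from $d_0$ reach only $n+3$ states.*

*Every learner using at most $2^n/4$ transitions fails, on some member, to return an $\epsilon$-Nash pair with probability at least $1/2$.*

By the third property, the existence of a small data set covering all unilateral deviations does not imply that an equilibrium can be learned online.

## 7 Scope and Extensions

The improvement concerns assumptions and interactions. Algorithm 1 enumerates $\mathcal M$ and uses exact planning, whereas the learner of Anonymous (2026) needs only approximate likelihood and planning oracles. Each round of step 2 solves $2|\mathcal M|$ best-response MDPs and one linear program. Rule 2 also solves one game.

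The equilibria $(\pi_P,\nu_P)$ are computed before interaction. We give no efficient way to minimize rank among multiple equilibria. The proofs apply to any fixed selection, with $d_\star$ replaced by the rank of that selection.

Theorem 9 treats the two rank parameters separately. It does not show that the minimum in (1) is optimal for every pair $(d_\star,d)$. We report no experiments.

## 8 Conclusion

Low rank of the two response kernels at one Markov perfect equilibrium suffices to find and certify a Nash pair, whatever the rank of the game. In the range of Theorem 9, the minimax number of transitions is $\widetilde\Theta((K^2H^3+d_\star KH^4)\log|\mathcal M|/\epsilon^2)$. Attaining it without enumerating the model class remains open.

## A Extended Related Work

**Rates.** The table counts transitions for returns in $[0,1]$. It omits logarithms and the common factor $\log|\mathcal M|/\epsilon^2$.

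| Work | Setting | Transitions |
|---|---|---|
| Uehara et al. (2022) | Discounted MDP of rank $d$ | $d^4A^2H^5$ |
| Huang and Cheng (2026) | Homogeneous MDP of horizon $H$ and rank $d$ | $dAH^2$, optimal |
| Anonymous (2026) | Discounted game of rank $d$ | $d^2J(J+d^2)H^5$ |
| Theorems 7 and 9 | Discounted game of any rank | $K^2H^3+d_\star KH^4$, optimal |
| Theorems 7 and 9 | Discounted game of rank $d$ | $dKH^2$, optimal |

**Structural conditions.** The multi-agent Bellman–Eluder dimension (Jin et al., 2022) involves all policies induced by the function class. Coverability (Xie et al., 2023) likewise concerns a whole policy class. Wang et al. (2023) and Cui et al. (2023) avoid joint-action dependence by imposing structure against whole families of opponent policies. Definition 2 concerns one policy per player.

**Origins of the tools.** Square-root likelihood updates and posterior decoupling follow the line of Russo and Van Roy (2016) and Agarwal and Zhang (2022). Lemma 11 is the barycentric spanner of Awerbuch and Kleinberg (2008). Lemma 12 adapts total-variance arguments (Azar et al., 2013; Wang et al., 2024). Lemma 15 is a version of known Hellinger-process inequalities (Kabanov et al., 1986; Jayram, 2009). The median is the metric median used by Hsu and Sabato (2016). Crossing two models resembles the intersection of opposite certificates in query complexity (Blum & Impagliazzo, 1987). The waiting action in Appendix C also appears in the lower bound of Huang and Cheng (2026). We prove every version that we use.

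## B Complete Proofs of the Upper Bound

Inequalities and minima between vectors or matrices are entrywise. Distances between stochastic matrices are taken row by row.

### B.1 Three tools

**Lemma 11** (Spanner). *A finite family of nonnegative vectors $q_i$ spanning at most $k$ dimensions has a subfamily $E$, with $|E|\le k$, such that $q_i\le\sum_{j\in E}q_j$ for every $i$.*

*Proof.* Choose a basis of maximal volume from the family. By Cramer's rule, every $q_i$ has coefficients in $[-1,1]$ in this basis. □

**Lemma 12** (Simulation with lost mass). *Let $M,\widehat M$ be stochastic matrices, with value functions $V,\widehat V$ for a common reward in $[0,1-\gamma]$. Let $0\le T\le\widehat M$ and $\ell=\mathbf 1-T\mathbf 1$. For a distribution $\xi$, define the occupancy $o=(1-\gamma)\xi\sum_{t\ge0}\gamma^tT^t$. Then*

$$
\langle\xi,|V-\widehat V|\rangle\le H\langle o,\mathrm{TV}(M,\widehat M)+\ell\rangle,\tag{7}
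$$

$$
\langle\xi,|V-\widehat V|\rangle\le31\sqrt{H\langle o,h^2(M,\widehat M)+\ell\rangle}.\tag{8}
$$

*Proof.* Put $f=|(M-\widehat M)V|$ and $\Delta=|V-\widehat V|\le1$. The Bellman equations give $\Delta\le f+\ell+\gamma T\Delta$. Hence $\langle\xi,\Delta\rangle\le H\langle o,f+\ell\rangle$, which proves (7).

Write $M-\widehat M=(\sqrt M-\sqrt{\widehat M})^2+2\sqrt{\widehat M}(\sqrt M-\sqrt{\widehat M})$ entrywise, and center $V$ at $\widehat MV$. Cauchy–Schwarz gives

$$
f\le2h^2+\sqrt{8h^2\,\mathrm{Var}},\qquad\mathrm{Var}:=\widehat MV^2-(\widehat MV)^2.
$$

Since $|V-\gamma\widehat MV|\le1-\gamma+f$,

$$
\begin{aligned}
\mathrm{Var}&\le\gamma\widehat MV^2+(1-\gamma)-(\gamma\widehat MV)^2\\
&\le(\gamma TV^2-V^2)+(\gamma\ell+1-\gamma)+2(1-\gamma+f).
\end{aligned}
$$

Apply $H\langle o,\cdot\rangle$, using $Ho(I-\gamma T)=\xi$. The first bracket contributes at most $0$, and the second contributes exactly $1$. With $F=H\langle o,f\rangle$, this yields $H\langle o,\mathrm{Var}\rangle\le3+2F$.

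Put $X=H\langle o,h^2+\ell\rangle$. Then $F\le2X+\sqrt{8X(3+2F)}\le10X+5\sqrt X+F/2$. Therefore $\langle\xi,\Delta\rangle\le\min\{1,21X+10\sqrt X\}\le31\sqrt X$. □

The next lemma handles occupancies that are only close to a low-dimensional family. The coefficient $1/8$ will allow the approximation error to be absorbed.

**Lemma 13** (Decoupling near a subspace). *Let $i$ be a random index with finite range. Let $q_i,\widehat q_i,p_i$ be nonnegative vectors with $\|q_i\|_1\le1$ and $p_i\le\min\{\widehat q_i,2q_i\}$. Suppose the $q_i$ span at most $k\ge1$ dimensions. Let $g_i\in[0,1]^{\mathcal S}$ and $\bar g=\mathbb Eg_i$. Suppose that $\langle\widehat q_j,\bar g\rangle\le v$ for every $j$, and let $0<u\le\min\{1,v\}$. Then*

$$
\mathbb E\langle p_i,g_i\rangle\le\tfrac18\,\mathbb E\|(q_i-2\widehat q_i)_+\|_1+Ckv\log(e/u).
$$

*Proof.* Put $\delta_i=\|(q_i-2\widehat q_i)_+\|_1$. Group the indices by the dyadic interval $(t/2,t]$ containing $\delta_i+u$. There are at most $C\log(e/u)$ groups.

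Fix a group $\mathcal I$ of probability $\alpha$, and apply Lemma 11 to its vectors $q_i$. The vector $m=\sum_{j\in E}(q_j-2\widehat q_j)_+$ has mass at most $kt$. For $i\in\mathcal I$,

$$
p_i\le\min\Big\{\widehat q_i,\ 4\sum_{j\in E}\widehat q_j+2m\Big\}\le4\sum_{j\in E}\widehat q_j+\sqrt{2m\,\widehat q_i}.
$$

The first term contributes at most $4kv$ to $\mathbb E[\mathbf 1_{\mathcal I}\langle p_i,g_i\rangle]$. For the second, apply Cauchy–Schwarz over $i$ and then over states, using $g_i^2\le g_i$. Its contribution is at most

$$
\sum_s\sqrt{2m(s)\,\mathbb E[\mathbf 1_{\mathcal I}\widehat q_i(s)]\,\bar g(s)}\le\sqrt{2kt\,\alpha v}\le\frac{\alpha t}{16}+8kv.
$$

Sum over the groups and use $\sum\alpha t\le2(\mathbb E\delta_i+u)$. □

### B.2 Crossing two posterior samples

Work under the hypotheses of Proposition 4. Put $\Lambda=\log(e/u)$, $g=\mathbb E_\rho D_R+\mathbb E_wD_P$, and $W=W_g+u$. By (4),

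$$
W\ge u,\qquad g(s,z)\le W(s),\qquad\widehat PW(s,z)\le W(s)/\beta\le2W(s),\qquad\langle d_0,W\rangle\le2u.\tag{9}
$$

If $0\le T\le\widehat P^\kappa$ and $o$ is the occupancy of $T$ from $\xi$, it follows that

$$
\langle o,W\rangle\le\frac{1-\gamma}{1-\gamma/\beta}\langle\xi,W\rangle\le2\langle\xi,W\rangle.\tag{10}
$$

**Lemma 14** (Agreement of values). *Suppose $d_\star(P)\le k$ on the support of $w$. Fix $(s_0,b_0)$ and put $\xi_P=\widehat P(\cdot\mid s_0,\pi_P,b_0)$. For independent $P,Q\sim w$,*

$$
\mathbb E\langle\xi_P,V_P-V_Q\rangle\le C\sqrt{(K^2+kKH\Lambda)\,W(s_0)}.
$$

*Proof.* Let $\kappa=(\pi_P,\nu_Q)$, $f(s)=D_P(s,\kappa)$, and $f'(s)=D_Q(s,\kappa)$. Bounding $\pi_P(a\mid s)$ or $\nu_Q(b\mid s)$ by one gives

$$
\mathbb E_Pf\le AW\ \text{ for each }Q,\qquad\mathbb E_Qf'\le BW\ \text{ for each }P.\tag{11}
$$

Put $T=\min\{\widehat P^\kappa,2P^\kappa,2Q^\kappa\}$. Let $o$ be its occupancy from $\xi_P$, and set $X=\mathbb E\langle o,f+f'\rangle$. By convexity, $h^2(P^\kappa,\widehat P^\kappa)\le f$ and $h^2(Q^\kappa,\widehat P^\kappa)\le f'$. By (3), the lost mass of $T$ is at most $4(f+f')$.

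Equation (2) gives $V_P\le V_P^\kappa$ and $V_Q\ge V_Q^\kappa$. Compare each of $V_P^\kappa$ and $V_Q^\kappa$ with $V_{\widehat P}^\kappa$ through (8). Jensen's inequality yields

$$
\mathbb E\langle\xi_P,V_P-V_Q\rangle\le C\sqrt{HX}.\tag{12}
$$

To bound $X$, use $o\le\xi_P/H+oT$. Since $\xi_P\le\sum_a\widehat P(\cdot\mid s_0,a,b_0)$, equations (9) and (11) give

$$
\mathbb E\langle\xi_P,f+f'\rangle\le2AK\,W(s_0).
$$

Now fix $Q$, and apply Lemma 13 with index $P$ to

$$
p_P=oT,\qquad q_P=oQ^\kappa,\qquad\widehat q_P=o\widehat P^\kappa,\qquad g_P=f.
$$

Every $q_P$ lies in the row space of $[Q(\cdot\mid s,a,\nu_Q)]$, which has dimension at most $k$. By (9) and (10), $\langle\widehat q_P,W\rangle\le8W(s_0)$, so we may take $v=8AW(s_0)\ge u$. By (3), $\|(q_P-2\widehat q_P)_+\|_1\le4\langle o,f'\rangle$. Averaging over $Q$ gives

$$
\mathbb E\langle oT,f\rangle\le\tfrac12\mathbb E\langle o,f'\rangle+CkA\Lambda W(s_0).
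$$

Next fix $P$, and use index $Q$ with $q_Q=oP^\kappa$ and $g_Q=f'$. These vectors lie in the row space of $[P(\cdot\mid s,\pi_P,b)]$. The same argument gives

$$
\mathbb E\langle oT,f'\rangle\le\tfrac12\mathbb E\langle o,f\rangle+CkB\Lambda W(s_0).
$$

Together, these bounds show that $X\le2K^2W(s_0)/H+X/2+CkK\Lambda W(s_0)$. Absorb $X/2$ and substitute in (12). □

### B.3 Proof of Proposition 4

**Rule 1 in the reference game.** Let $k$ be the largest equilibrium rank on the support of $w$, so that $K^2H^2+kKH^3\le G$. Put $\bar V=\mathbb E_wV_P$ and $\bar v=\langle d_0,\bar V\rangle$. By (3) and (9), for every $(s,b)$,

$$
\mathbb E_P\mathrm{TV}\big(P(\cdot\mid s,\pi_P,b),\widehat P(\cdot\mid s,\pi_P,b)\big)\le\sqrt{2AW(s)}.\tag{13}
$$

Average the right inequality in (2) over $P$. Replace $P$ by $\widehat P$ using (13), and then replace $V_P$ by $\bar V$ using Lemma 14. For all $(s,b)$ this gives

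$$
\bar V(s)\le(r+\gamma\widehat P\bar V)(s,\bar\pi,b)+C\sqrt{(K^2+kKH\Lambda)W(s)}.
$$

Unroll this inequality along $(\bar\pi,\nu)$ in $\widehat P$. Jensen's inequality and (10) give, for every stationary $\nu$,

$$
\bar v-v_{\widehat P}^{\bar\pi,\nu}\le CH\sqrt{(K^2+kKH\Lambda)u}\le C\sqrt{Gu\Lambda}.\tag{14}
$$

**Rule 1 in the game $R$.** Apply Lemma 11 to the rows $P(\cdot\mid s,\pi_P,b)$. They are all dominated by one vector $m_P$ of mass at most $k$. Put $m=\mathbb E_wm_P$.

Let $\nu^R$ be a stationary best response to $\bar\pi$ in $R$, and let $\kappa=(\bar\pi,\nu^R)$. Define $T_R(s'\mid s)=\min\{\widehat P^\kappa(s'\mid s),m(s')\}$. The distribution $\mathbb E_PP(\cdot\mid s,\pi_P,\nu^R)$ is dominated by $m$. By (13), the lost mass of $T_R$ is therefore at most $\sqrt{2AW}$.

The occupancy $o_R$ of $T_R$ from $d_0$ satisfies $o_R\le d_0+m$ and $\langle o_R,W\rangle\le4u$. The function $f_R=\mathrm{TV}(R^\kappa,\widehat P^\kappa)$ satisfies $f_R(s)^2\le2\sum_bD_R(s,\bar\pi,b)$, so $\mathbb E_\rho f_R^2\le2BW$. Hence

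$$
\mathbb E_\rho\langle o_R,f_R\rangle\le\sum_s\sqrt{(d_0+m)(s)\,\mathbb E_\rho o_R(s)\,2BW(s)}\le\sqrt{8(k+1)Bu}.
$$

Also $\langle o_R,\sqrt{2AW}\rangle\le\sqrt{8Au}$. By (7), $\mathbb E_\rho|v_R^\kappa-v_{\widehat P}^\kappa|\le CH\sqrt{kKu}$. With (14), this proves

$$
\mathbb E_\rho\big[\bar v-\min_\nu v_R^{\bar\pi,\nu}\big]\le C\sqrt{Gu\Lambda}.
$$

Exchanging the players and replacing $r$ by $1-\gamma-r$ gives the same bound for $\mathbb E_\rho[\max_\pi v_R^{\pi,\bar\nu}-\bar v]$. Their sum is the claim for $j=1$.

**Rule 2.** Let $k$ be the largest kernel rank on the support of $w$. Let $\nu^R$ be a best response to $\pi_{\widehat P}$ in $R$, and put $\kappa=(\pi_{\widehat P},\nu^R)$. Draw $Q\sim w$ independently of $R$. Set $f=D_R(\cdot,\kappa)$, $f'=D_Q(\cdot,\kappa)$, and $T=\min\{\widehat P^\kappa,2Q^\kappa\}$. The lost mass is at most $4f'$. Let $o$ be the occupancy of $T$ from $d_0$.

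This occupancy is dominated by that of $\widehat P^\kappa$, which does not depend on $Q$. Since $\mathbb E_Qf'\le W$, we get $\mathbb E\langle o,f'\rangle\le4u$.

Fix $Q$, and apply Lemma 13 with index $R$ to $p_R=oT$, $q_R=oQ^\kappa$, $\widehat q_R=o\widehat P^\kappa$, and $g_R=f$. The $q_R$ lie in the row space of $Q$. Since $\mathbb E_\rho f\le BW$, we may take $v=8Bu$. With $o\le d_0+oT$, this gives

$$
\mathbb E\langle o,f\rangle\le2Bu+2u+CkBu\Lambda.
$$

By (8), $\mathbb E_\rho|v_R^\kappa-v_{\widehat P}^\kappa|\le C\sqrt{kKHu\Lambda}$. Finally, $v_{\widehat P}^\kappa\ge\langle d_0,V_{\widehat P}\rangle$. Adding the symmetric bound proves the claim for $j=2$. □

### B.4 Episode laws and the median

**Lemma 15** (Hellinger distance of an episode). *For kernels $P,R$ and any plan, let $S=\sum_th_t^2$, where $h_t^2=h^2(P(\cdot\mid x_t),R(\cdot\mid x_t))$ and the sum runs over the episode. Then*

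$$
\tfrac15\,\mathbb E_R[1\wedge S]\le h^2(\mathbb P_P,\mathbb P_R)\le19\,\mathbb E_R[1\wedge S].
$$

*Proof.* Work under $\mathbb P_R$. Let $Z$ be the likelihood ratio of $P$ to $R$, and put $D=h^2(\mathbb P_P,\mathbb P_R)=1-\mathbb E\sqrt Z$. Transition $t$ multiplies $\sqrt Z$ by a factor of conditional mean $1-h_t^2$. Thus $\mathbb E[\sqrt Ze^S]\le1$, and also $\mathbb EZ\le1$.

Apply Hölder's inequality to $\sqrt Z=(\sqrt Ze^S)^{1/2}Z^{1/4}(e^{-2S})^{1/4}$. This gives $(1-D)^4\le\mathbb Ee^{-2S}$, so

$$
\tfrac45\,\mathbb E[1\wedge S]\le\mathbb E[1-e^{-2S}]\le4D.
$$

For the upper bound, keep only the transitions $t$ with $\sum_{i\le t}h_i^2\le1/2$. This condition is known before transition $t$ occurs. Let $Z'$, $S'$, and $\Pi=\prod(1-h_t^2)$ be formed from the kept transitions. Then $\Pi\ge1-S'\ge1/2$. The variable $\sqrt{Z'}/\Pi$ is the limit of an $L^2$-bounded martingale, so it has mean one.

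Put $D'=1-\mathbb E\sqrt{Z'}$, and note that $\mathbb E(\sqrt{Z'}-1)^2\le2D'$. By Cauchy–Schwarz and $S'^2\le S'/2$,

$$
D'=\mathbb E\Big[\frac{\sqrt{Z'}}{\Pi}(1-\Pi)\Big]\le2\,\mathbb E[\sqrt{Z'}S']\le2\,\mathbb ES'+2\sqrt{D'\,\mathbb ES'}.
$$

Therefore $D'\le8\,\mathbb E[1\wedge S]$. On $\{S\le1/2\}$ we have $Z=Z'$. Using $\sqrt{Z'}\le\frac32+\frac12(\sqrt{Z'}-1)^2$,

$$
D\le D'+\mathbb E[\sqrt{Z'};\,S>\tfrac12]\le2D'+\tfrac32\Pr(S>\tfrac12)\le19\,\mathbb E[1\wedge S].\qquad\square
$$

*Proof of Lemma 5.* Fix $R\in\mathcal M$ and $x$, and let $t$ be the radius of $R(\cdot\mid x)$. The $h^2$-balls of radius $t$ around $R(\cdot\mid x)$ and $\widehat P(\cdot\mid x)$ each have weight above $1/2$. They intersect, so $D_R(x)\le4t$. By minimality of $t$,

$$
w\{P:\ h^2(P(\cdot\mid x),R(\cdot\mid x))\ge D_R(x)/4\}\ge1/2.\tag{15}
$$

Fix an episode. Put $\widehat S=\sum_tD_R(x_t)$, and let $S_P$ be the sum in Lemma 15. If $\widehat S>0$, let $\vartheta_P$ be the fraction of $\widehat S$ contributed by steps at which $P$ belongs to the set in (15). Then $\mathbb E_w\vartheta_P\ge1/2$ and $1\wedge S_P\ge\frac14\vartheta_P(1\wedge\widehat S)$. Hence $1\wedge\widehat S\le8\,\mathbb E_w[1\wedge S_P]$ for every episode.

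Both halves of Lemma 15 now give $h^2(\mathbb P_{\widehat P},\mathbb P_R)\le760\,I(R)$. By the triangle inequality, $\mathbb E_wh^2(\mathbb P_{\widehat P},\mathbb P_P)\le CI(R)$ as well.

The probe is one step of the episode, and $D_P\le1$. Lemma 15, applied under $\widehat P$, therefore gives $\langle\mu,D_P\rangle\le5h^2(\mathbb P_{\widehat P},\mathbb P_P)$ for every $P$, including $R$. Adding these bounds proves the lemma. □

## C Proofs of the Lower Bounds

### C.1 Common components

Put $q=\lfloor(A-1)/2\rfloor\ge K/6$ and $n=\lceil10\Lambda_0\rceil$. Let $\Theta$ be a set of size $\lceil e^{L/2}\rceil$. The hypotheses of Theorem 9 let us assume $H\ge n^2$, $k\ge4n$, and $\epsilon\le1/800$. In particular, $\gamma^n\ge1/2$.

**States and actions.** A state consists of a *node* and a *context* $(t,y)\in[\lfloor H\rfloor]\times\{\pm1\}^\Theta$. Every transition draws a fresh uniform context. Consequently, the rank of a set of rows is at most the number of nodes that those rows can lead to.

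The maximizer has actions $(i,\varsigma)\in[q]\times\{\pm1\}$ and $\bot$. The minimizer has actions *pass* and *challenge*. Any further actions duplicate $\bot$ or pass.

**Rewards.** The absorbing nodes *win* and *lose* pay $1-\gamma$ and $0$. All other nodes pay $(1-\gamma)/2$. The *excess* of a value is its difference from $1/2$.

Play begins at *start*, which moves to an entry node with probability $1/H$ and otherwise stays. The excess at start is $\gamma/(1+\gamma)\ge1/3$ times the excess at the entry node.

**Lotteries and arms.** A lottery of bias $\alpha$ moves to win with probability $1/2+\alpha$ and to lose otherwise. Drawing it has excess $\gamma\alpha$.

A model is indexed by $(\zeta,\theta)$, where $\theta\in\Theta$ and $\zeta$ specifies a set of *special arms* and possibly a key. Pulling an arm with sign $\varsigma$ draws a lottery with a known base bias $\alpha$. If the arm is special, the bias is $\alpha+\eta\varsigma y_\theta$ instead. We will always have $|\alpha|,\eta\le1/4$.

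**Boxes.** A box is a complete binary tree with $m\le k$ leaves, which the maximizer descends. The minimizer has no effect inside it. At a leaf, $\bot$ stays there. Action $(i,\varsigma)$ pulls that box's arm at *position* $(\text{leaf},t,i)$, with base bias zero.

A box without a special arm has excess zero. If it has one, optimal play goes to its leaf and waits for the right $t$. The excess on entering is then $\chi\eta$, where

$$
\chi=\frac{\gamma^{1+\log_2m}}{\gamma+\lfloor H\rfloor/H}\in[1/4,1].
$$

**The key tree.** Its nodes are the words $v$ of length less than $n$, and its entry node is the empty word. Suppose the minimizer passes. Then $\bot$ returns to the empty word, and $(i,\varsigma)$ appends $i$. A word of length $n$ is *submitted*: it leads to win if it is the key, and to lose otherwise. The effect of a challenge depends on the family.

Let $\mathbb P_0$ be the law of the transcript, including the learner's randomness, in the auxiliary model with no key and no special arms.

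**Lemma 16** (Indistinguishability). *Draw $\zeta$ and $\theta$ independently and uniformly. Suppose that each arm is special with probability at most $p$, and that the key, if present, is uniform on at least $2^n$ words. Suppose the learner uses at most*

$$
N\le10^{-3}\min\{HL/(p\eta^2),\ 2^n,\ e^{L/4}\}
$$

*transitions. Then any transcript events $\mathcal E_\zeta$ satisfy*

$$
\mathbb E_{\zeta,\theta}\mathbb P_{\zeta,\theta}(\mathcal E_\zeta)\le\mathbb E_\zeta\mathbb P_0(\mathcal E_\zeta)+1/4.
$$

*Proof.* Fix $\zeta$. Stop the interaction just before the key would be submitted or the number of special pulls would exceed $L/(64\eta^2)$.

Every pull ends at an absorbing node, so it needs its own exit from start. The expected number of pulls is therefore at most $N/H$. The law $\mathbb P_0$ does not depend on $\zeta$. By Markov's inequality, its probability of stopping, averaged over $\zeta$, is at most

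$$
\frac{64p\eta^2N}{HL}+N2^{-n}\le0.065.
$$

Let $Z_\theta$ be the likelihood ratio of the stopped transcript with respect to $\mathbb P_0$. A special pull multiplies it by $1+\eta\varsigma y_\theta\omega$. Here $\omega$ equals $1/(1/2+\alpha)$ on a win and $-1/(1/2-\alpha)$ on a loss. Under $\mathbb P_0$, it has conditional mean zero and $|\omega|\le4$. Thus $Z_\theta^2(1+16\eta^2)^{-\#\text{special pulls}}$ is a supermartingale, and $\mathbb E_0Z_\theta^2\le e^{L/4}$ at all times.

The average $\bar Z=|\Theta|^{-1}\sum_\theta Z_\theta$ is a martingale. Its increment at a transition is bounded in absolute value by $|\Theta|^{-1}|\sum_\theta Z_\theta y_\theta|$. Here $Z_\theta$ is the current ratio and $y$ was drawn by the preceding transition, since no pull is made at start. This $y$ is uniform and independent of the current ratios. Each increment therefore has second moment at most $e^{L/4}/|\Theta|\le e^{-L/4}$.

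It follows that $\mathbb E_0(\bar Z-1)^2\le10^{-3}$. The stopped mixture law is thus within total variation $0.02$ of the stopped null law. Apply this to the event that either $\mathcal E_\zeta$ holds or the interaction is stopped, and average over $\zeta$. □

### C.2 Proof of Theorem 9

For the two key families, put

$$
e_\ell=6\epsilon\gamma^{-\ell},\qquad\eta=192\,\epsilon n^2/H.
$$

Call a node $v$, of length $\ell$, *correct* if it is a prefix of the key. Let $E(v)$ be the maximizer's best excess at $v$ against a challenge. Both families will satisfy, for every context,

$$
E(v)=e_\ell\ \text{ if }v\text{ is correct},\qquad E(v)\le e_\ell-\frac{\eta}{16n}\le\gamma e_0\ \text{ otherwise}.\tag{16}
$$

The last inequality holds because $e_\ell-\gamma e_0=6\epsilon\gamma^{-\ell}(1-\gamma^{\ell+1})\le12\epsilon n/H$.

**Family I: hints on prefixes.** Here $\zeta$ is a key in $[q]^n$. Under a challenge at $v$, action $(i,\varsigma)$ pulls an arm named $vi$ with base bias $\alpha_\ell$. Action $\bot$ draws a lottery of bias $\alpha_\ell$. The special arms are the prefixes of the key of length at least two.

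Take $\alpha_0=e_0/\gamma$, and $\alpha_\ell=e_\ell/\gamma-\eta$ for $\ell\ge1$. Then $E(v)$ equals $e_\ell$ at correct nodes and $e_\ell-\gamma\eta$ elsewhere. So (16) holds, and $p=q^{-2}$.

**Family II: hints in boxes.** The key $\mathbf c$ lies in $[2]^n$, and letters above $2$ act as $1$ in the key tree. There is a box $(j,i)$ for each $j\in[n]$ and $i\in[2]$. Each has $m$ leaves, where $m$ is the largest power of two with $4nm\le k$. The index $\zeta$ consists of the key and one position. The arm at that position is special in each box $(j,\mathbf c_j)$.

A challenge at $v$ draws a lottery of bias $\alpha_\ell=2e_\ell/\gamma-\chi\eta\ell/n$ with probability $1/2$. Otherwise it draws $j$ uniformly from $[n]$. It then enters box $(j,v_j)$ if $j\le\ell$, and draws a fair lottery if not. Thus

$$
E(v)=e_\ell-\frac{\gamma\chi\eta}{2n}\,\#\{j\le\ell:\ v_j\ne\mathbf c_j\}.
$$

Again (16) holds, and we may take $p=1/(m\lfloor H\rfloor q)$ with $m\ge k/(8n)$. In both families $|\alpha_\ell|,\eta\le192\epsilon\le1/4$.

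**Equilibrium rank.** Let $\nu$ always challenge. Let $\pi$ play the next key letter with sign $y_\theta$ at correct nodes, play $\bot$ at incorrect nodes, and play optimally in boxes. We check (2) with excess $E(v)$ at each tree node.

Against a challenge, $\pi$ attains the best excess $E(v)$. Against a pass at a correct node, it obtains $\gamma e_{\ell+1}=e_\ell$, or $\gamma/2\ge e_{n-1}$ at the last step. Against a pass at an incorrect node, it obtains $\gamma e_0\ge E(v)$. Hence these values solve Shapley's equation and $(\pi,\nu)$ is Markov perfect. The game has excess at least $e_0/3=2\epsilon$.

The rows of both response kernels lead only to start, win, lose, correct nodes, and box nodes. Therefore $d_\star\le n+3\le k$ in Family I. In Family II, $d_\star\le n+3+2n(2m-1)\le4nm\le k$.

**Failure.** Let $\mathcal E_\zeta$ be the event that the returned maximizing policy submits the key with probability at least $2\epsilon$ against an opponent who always passes. Its excess against that opponent is at most half this probability. So an $\epsilon$-Nash output implies $\mathcal E_\zeta$.

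For a fixed policy, the probabilities of submitting the various words do not depend on the model, and they sum to at most one. Hence $\mathbb E_\zeta\mathbb P_0(\mathcal E_\zeta)\le2^{-n}/(2\epsilon)\le1/4$.

In both families, $HL/(p\eta^2)\le e^{4\Lambda_0}\le\min\{2^n,e^{L/4}\}$. The index $\zeta$ takes at most $e^{L/4}$ values, so $\log|\mathcal M|\le L$. By Lemma 16, the average success probability is at most $1/2$ whenever $N\le10^{-3}HL/(p\eta^2)$. In the two families this threshold is at least

$$
\frac{cK^2H^3L}{\epsilon^2n^4}\qquad\text{and}\qquad\frac{c\,kKH^4L}{\epsilon^2n^5},
$$

respectively. The family with the larger threshold proves the first assertion.

**Kernel rank.** Let start lead to a single box, with $m$ the largest power of two satisfying $2m+2\le k$. There are $2m+2$ nodes, so $d\le k$. One uniformly chosen arm is special, and $\eta=24\epsilon$. The game has excess at least $\chi\eta/3\ge2\epsilon$.

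A policy's excess is at most $\eta$ times its probability of pulling the special arm. An $\epsilon$-Nash output must therefore pull that arm with probability at least $1/24$. These probabilities do not depend on the model, and a fixed policy meets this condition for at most $24$ arms.

With $p=1/(m\lfloor H\rfloor q)$, the corresponding events satisfy $\mathbb E_\zeta\mathbb P_0(\mathcal E_\zeta)\le24p\le1/4$. The size conditions hold as before. Lemma 16 gives the threshold $10^{-3}HL/(p\eta^2)\ge c\,kKH^2L/\epsilon^2$. □

### C.3 Proof of Proposition 10

Use the binary key tree of depth $n$, without contexts, signs, or arms. A challenge at any node of length $\ell$ draws a lottery of bias $e_\ell/\gamma$. Let $\pi$ follow the key at correct nodes and play $\bot$ elsewhere. The response kernel with $\pi$ fixed leads to only $n+3$ states, and $\pi$ guarantees excess $e_0$ at the empty word.

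Always challenging holds the maximizer to $e_0$ there, and its response kernel leads to only four states. This proves property 1.

Now let $\nu$ challenge at correct nodes and pass elsewhere. Assign excess $e_\ell$ to correct nodes and $\gamma e_0$ to incorrect ones. At correct nodes, (2) holds as before. At an incorrect node, a pass gives the maximizer $\gamma e_0$, $\gamma^2e_0$, or $-\gamma/2$, and $\bot$ attains the largest. A challenge gives $e_\ell\ge\gamma e_0$. Thus $(\pi,\nu)$ is Markov perfect, which proves property 2. Its unilateral deviations reach only start, win, lose, and the $n$ correct nodes, which proves property 3.

Until the key is submitted, the transcript has the same law as under $\mathbb P_0$. A uniform key is submitted within $2^n/4$ transitions with probability at most $1/4$. As in Appendix C.2, an $\epsilon$-Nash output implies $\mathcal E_\zeta$, and $\mathbb E_\zeta\mathbb P_0(\mathcal E_\zeta)\le2^{-n}/(2\epsilon)\le1/4$. The average success probability is therefore at most $1/2$. □
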